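# Lower Bounds for Spectrally Initialized Alternating Minimization under Arbitrary Measurement Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a strong restricted isometry property (RIP), alternating minimization with spectral initialization recovers all $m\times n$ matrices of rank $k$ and condition number at most $\kappa$. We ask how few measurements such a uniform guarantee can use when we are free to design them. Let $k\ge3$ and $4k\le m\le n$, use minimum-norm least squares solutions, and require recovery for every valid choice of the initial singular vectors. We show that every operator whose RIP constant is bounded away from one needs $\Omega(\min\{mn,\kappa^2k^2n\})$ measurements, and that this order is attained. To recover all rank-$k$ matrices, the algorithm needs all $mn$ measurements, with no assumption on the linear operator. By comparison, $O(kn)$ measurements suffice for nuclear norm minimization. The proof uses a topological obstruction to show that a successful initialization must come from a linear map that nearly preserves rank.

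## 1 Introduction

Alternating minimization fits a low-rank matrix $UV^\dagger$ by solving least squares problems for $U$ and $V$ in turn. Its standard version computes only one singular value decomposition (SVD), to choose the starting point. This paper determines what that economy costs in measurements.

In the **low-rank matrix sensing problem** [RFP10], we are given a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and the vector $b=\mathcal A(M)$, and must find the rank-$k$ matrix $M$. Write
$$\mathcal M_\kappa=\{M:\operatorname{rank}M=k,\ \sigma_1(M)\le\kappa\,\sigma_k(M)\}.$$
A guarantee is *uniform* if one operator works for all $M\in\mathcal M_\kappa$. Throughout, $k\ge3$ and $4k\le m\le n$.

**Uniform guarantees from RIP:** Nuclear norm minimization [RFP10, CP11] and singular value projection [JMD10] recover all rank-$k$ matrices from $O(kn)$ Gaussian measurements. For alternating minimization, [Anon] states linear convergence when the RIP constant satisfies $\delta_{2k}<1/(10k\kappa)$, and [JNS13] proves it when $\delta_{2k}<1/(100k\kappa^2)$. Gaussian operators meet the first condition with $O(\kappa^2k^3n)$ measurements. Whether factored methods need a superlinear dependence on the rank is a question raised, for example, in [CLC19].

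Two lines of later work are closest to ours:

1. Guarantees for a fixed matrix: Stöger and Zhu [SZ25] show that gradient descent recovers a fixed positive semidefinite matrix from $O(\kappa^2kn)$ Gaussian measurements. The same order suffices for a Riemannian Gauss–Newton method on rectangular matrices [WCXY26]. Lee and Stöger [LS23] treat randomly initialized alternating minimization at rank one. In these results the matrix is chosen before the operator is drawn.

2. Lower bounds on the spectral estimate: Theorem 3.1 of [SZ25] shows that the spectral-norm concentration used in standard proofs cannot hold uniformly with $O(kn)$ Gaussian measurements. For matrix completion, Cai, Lu and You [CLY26] show that an accurate spectral estimate can cost a factor $\kappa^2$ in samples.

The second group of results concerns particular random designs. It also leaves open whether later iterations can repair an inaccurate start.

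In this work, we prove a lower bound on the algorithm itself, with unlimited iterations, for arbitrary designs. Recovery is required for every valid choice of the initial SVD, with minimum-norm least squares solutions. For any fixed $\delta\in(0,1)$, the least number of measurements that permits uniform recovery among operators with $\delta_{2k}\le\delta$ is
$$\Theta_\delta\big(\min\{mn,\ \kappa^2k^2n\}\big).\tag{1}$$
Thus the count $\kappa^2k^3n$ can be improved by one factor of $k$ and no further, until it reaches the order $mn$. In particular, perfectly conditioned matrices of rank about $\sqrt m$ already require a constant fraction of $mn$ measurements. If $\kappa$ is unrestricted, no underdetermined linear operator works at all.

Section 2 specifies the algorithm. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2 Alternating Minimization Algorithm

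We study the algorithm of [Anon, JNS13]. The symbol $\dagger$ denotes a transpose or an adjoint.

**Algorithm 1** Spectrally initialized alternating minimization

1. Let $U^0$ consist of $k$ leading left singular vectors of $\mathcal A^\dagger b$.
2. For $t=1,2,\dots$:
   - $V^t\leftarrow\operatorname{argmin}_{V\in\mathbb R^{n\times k}}\|\mathcal A(U^{t-1}V^\dagger)-b\|_2$,
   - $U^t\leftarrow\operatorname{argmin}_{U\in\mathbb R^{m\times k}}\|\mathcal A(U(V^t)^\dagger)-b\|_2$,
   - $X^t\leftarrow U^t(V^t)^\dagger$.

If a least squares problem has several solutions, we take the one of minimum norm. Then $U^{t-1}g=0$ implies $V^tg=0$, and likewise in the other step. So once a factor has rank below $k$, all later factors do.

A *leading subspace* of a matrix $N$ is the span of the first $k$ left singular vectors in some SVD. It is unique, and continuous in $N$, unless there is a *tie* $\sigma_k(N)=\sigma_{k+1}(N)$. A *run* is an execution of Algorithm 1 with any valid choice in Step 1.

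Replacing $U^0$ by $U^0O$, with $O$ orthogonal, multiplies every later factor on the right by $O$. Hence the matrices $X^t$ depend on $U^0$ only through its span. Rescaling $\mathcal A$ does not change them.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $P_M$ for the orthogonal projector onto the column space $\operatorname{col}M$.

## 3 Theoretical Limits

We first define a scale-free form of the RIP.

**Definition 3.1.** *The restricted condition number $L$ of $\mathcal A$ is the ratio of the maximum to the minimum of $\|\mathcal A(X)\|_2^2$ over matrices with $\|X\|_F=1$ and rank at most $2k$. It is infinite if the minimum is zero.*

The RIP constant $\delta_{2k}$ is the largest deviation of these values from one. Thus $\delta_{2k}<1$ gives $L\le(1+\delta_{2k})/(1-\delta_{2k})$. With $C_0=5\cdot10^5$, put
$$\bar\kappa=\max\Big\{1,\frac{\kappa}{C_0L^5}\Big\},\qquad D(\kappa,L)=\frac{\min\{mn,\ \bar\kappa^2k^2n\}}{12L^2}.$$

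**Theorem 3.2.** *Let $\mathcal A$ be any linear operator with $L<\infty$ and $d<D(\kappa,L)$. Then there are $M\in\mathcal M_\kappa$ and a run of Algorithm 1 on $b=\mathcal A(M)$ such that*
$$\|X^t-M\|_F\ge\sigma_k(M)/\sqrt L\qquad\text{for all }t\ge1.$$
*Outside a Lebesgue-null set of operators, $M$ can be chosen so that $\mathcal A^\dagger b$ has no tie, and then every run satisfies this inequality.*

**Theorem 3.3.** *Let $\mathcal A$ be any linear operator with $d<mn$. Then there are a rank-$k$ matrix $M$ and a run on $b=\mathcal A(M)$ that does not converge to $M$.*

A routine sharpening of the perturbed power method argument of [Anon, JNS13] gives the matching upper bound.

**Proposition 3.4.** *If $\delta_{2k}\le1/(8\kappa\sqrt k)$, then every run on every $M\in\mathcal M_\kappa$ satisfies $\|X^t-M\|_F\le2(2\delta_{2k})^{2t}\|M\|_F$.*

An operator with independent $N(0,1/d)$ entries has $\delta_{2k}\le\delta$ with high probability when $d\ge C\delta^{-2}kn$ ([CP11]; see [WCXY26, Lemma 3.3] for this form). The identity has $\delta_{2k}=0$ and $d=mn$. Together with Theorem 3.2 and Proposition 3.4, these facts give (1).

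The lower bound extends to other algorithms. Replace $\mathcal A^\dagger$ in Step 1 by a linear map $\mathcal B$, and put $\mathcal H=\mathcal B\mathcal A$. Call $\mathcal H$ *$L$-regular* if
$$\langle X,\mathcal HX\rangle\ge\|X\|_F^2/L,\qquad|\langle X,\mathcal HY\rangle|\le\|X\|_F\|Y\|_F\tag{2}$$
for all $X,Y$ of rank at most $2k$. An operator with restricted condition number $L$ can be rescaled so that $\mathcal A^\dagger\mathcal A$ is $L$-regular.

**Theorem 3.5.** *Let $\mathcal H=\mathcal B\mathcal A$ be $L$-regular, with $d<D(\kappa,L)$. Consider pairs $(M,W)$ where $M\in\mathcal M_\kappa$ and $W$ is an orthonormal basis of a leading subspace of $\mathcal HM$. Let $\widehat U(M,W)\in\mathbb R^{m\times k}$ be continuous on these pairs, with $\widehat U(M,WO)=\widehat U(M,W)O$ for all orthogonal $O$. Then, for some pair, a nonzero vector of $\operatorname{col}M$ is orthogonal to every column of $\widehat U(M,W)$.*

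This covers any fixed number of steps of ridge-regularized alternating minimization, or of factored gradient descent with a fixed step size, from the spectral start.

The key idea is to vary $M$ in a family. If the algorithm always succeeds, it carries the initial subspace continuously onto $\operatorname{col}M$, so these subspaces form isomorphic vector bundles. Two families indexed by projective spaces then force $\mathcal H$ to send matrices of rank $k-1$ close to matrices of rank $k-1$. We deduce that $\mathcal H^\dagger$ nearly preserves rank one, and such a map must itself have large rank.

Several ingredients are classical. The sign change of an eigenvector around a crossing goes back to [HL63], and topological proofs that crossings exist appear in [Lax82, FRS84]. Exact preservers of singularity and of rank one are studied in [Die49, MM59]. We need an approximate version whose constants do not depend on $k$, which is Lemma 3.10.

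### 3.1 Recovery gives an isomorphism of bundles

Scale $\mathcal A$ so that $\mathcal H=\mathcal A^\dagger\mathcal A$ satisfies (2). Say that a run *reaches* $M$ if $\|X^t-M\|_F<\sigma_k(M)/\sqrt L$ for some $t\ge1$.

A *family* is a continuous map $p\mapsto(M(p),E(p))$ on a compact space, where $M(p)$ has rank $k$ and $E(p)$ is a leading subspace of $\mathcal HM(p)$. Both $E$ and $\operatorname{col}M$ are rank-$k$ vector bundles over that space.

**Lemma 3.6.** *If the run from $E(p)$ reaches $M(p)$ for every member of a family, then $E\cong\operatorname{col}M$.*

*Proof.* Let $\Omega_t$ be the set of $p$ for which all factors up to time $t$ have rank $k$ and
$$\|\mathcal A(X^t-M)\|_2<\sigma_k(M)/\sqrt L.\tag{3}$$
When the fixed factor has rank $k$, the least squares solution is unique and continuous. Hence $\Omega_t$ is open.

Any matrix of rank at most $k$ that satisfies (3) in place of $X^t$ is at Frobenius distance less than $\sigma_k(M)$ from $M$, so it has rank $k$. The residual never increases, and therefore $\Omega_t\subseteq\Omega_{t+1}$. A run that reaches $M$ at time $t$ satisfies (3), and none of its earlier factors can have lost rank. So the sets $\Omega_t$ cover the space. By compactness, one of them is the whole space.

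Fix that $t$. Start from an orthonormal basis $W$ of $E(p)$, and define
$$\Phi(p)=P_{M(p)}U^tW^\dagger:\ E(p)\to\operatorname{col}M(p).$$
This map does not depend on $W$. It is continuous in $p$, because $W$ can be chosen continuously near each point. Finally, $\|P_MX^t-M\|_F<\sigma_k(M)$, so $P_MU^t$ has rank $k$ and $\Phi(p)$ is invertible. ∎

Say that a linear map $\mathcal H$ *tracks* $\mathcal M_\kappa$ if $E\cong\operatorname{col}M$ for every family with matrices in $\mathcal M_\kappa$.

Tracking excludes ties. Indeed, suppose that $\mathcal HM$ has a tie, with left singular vectors $a_1,a_2,\dots$. Keep $M$ fixed and take
$$E(\theta)=\operatorname{span}(a_1,\dots,a_{k-1},\ a_k\cos\theta+a_{k+1}\sin\theta),\qquad\theta\in\mathbb R/\pi\mathbb Z.$$
This bundle is the sum of a trivial bundle and a Möbius band. It is not orientable, whereas $\operatorname{col}M$ is trivial.

Consequently, if $\mathcal H$ tracks $\mathcal M_\kappa$, every continuous map from a compact space into $\mathcal M_\kappa$ determines a family.

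### 3.2 Tracking forces approximate preservation of rank

In Sections 3.2 and 3.3, $\mathcal H$ is any $L$-regular map that tracks $\mathcal M_\kappa$. It need not be symmetric. We use two consequences of (2):

- **(R1)** If $Y$ has rank one, then $\|\mathcal HY\|_2\le\|Y\|_2$ and $\|\mathcal H^\dagger Y\|_2\le\|Y\|_2$.
- **(R2)** Let $T$ be a linear space of matrices of rank at most $2k$. The compression of $\mathcal H$ to $T$, meaning $\mathcal H$ followed by orthogonal projection onto $T$, is invertible on $T$. Its inverse increases Frobenius norms by at most a factor $L$.

We also use one fact about Stiefel–Whitney classes [MS74, §4]. Let $\gamma$ be the tautological line bundle on $\mathbb{RP}^s$, and let $h=w_1(\gamma)$.

- **(T)** If $\xi$ has rank $s$ and $\xi\oplus\gamma$ is stably trivial, then every continuous section of $\xi$ has a zero.

This holds because $w(\xi)=(1+h)^{-1}$, so the top class $w_s(\xi)=h^s$ is nonzero.

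**Lemma 3.7.** *Put $\eta_0=6/\kappa$. Then*
$$\|\mathcal HY\|_2\le3\|Y\|_2\quad\text{if }\operatorname{rank}Y\le k+1,\tag{4}$$
$$\sigma_k(\mathcal HY)\le\sigma_m(\mathcal HY)+\eta_0\|Y\|_2\quad\text{if }\operatorname{rank}Y\le k-1.\tag{5}$$

*Proof.* For (4), first let $Y=UV^\dagger$, where $U$ and $V$ have $k+1$ orthonormal columns. Pair $\mathcal HY$ with the sum of the outer products of its first $k+1$ singular vector pairs. By (2), the sum of its first $k+1$ singular values is at most $k+1$. Hence $\sigma_{k+1}(\mathcal HY)\le1$.

For unit vectors $x\in\mathbb R^{k+1}$, consider
$$M(x)=U(I-xx^\dagger)V^\dagger\in\mathcal M_1.$$
This defines a family over $\mathbb{RP}^k$ with $E\cong\operatorname{col}M\cong\gamma^\perp$.

Let $z$ be a first left singular vector of $\mathcal HY$. By (T), its projection onto $E(x)$ vanishes for some $x$. At that point, $\|z^\dagger\mathcal HM(x)\|_2\le\sigma_{k+1}(\mathcal HM(x))$. Since $\|\mathcal H(Y-M(x))\|_2\le1$ by (R1),
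$$\|\mathcal HY\|_2-1\le\sigma_{k+1}(\mathcal HY)+1\le2.$$
Every matrix of rank at most $k+1$ and spectral norm at most one is a convex combination of such matrices $Y$. This proves (4).

For (5), assume $\|Y\|_2=1$ and write an SVD $Y=U\Sigma V^\dagger$ with $k-1$ columns. Choose $U'$ and $V'$ with $m-k+1$ orthonormal columns, orthogonal to $U$ and $V$ respectively. Let $\Sigma'$ be diagonal with entries $\max\{\kappa\Sigma_{ii},1\}$. For unit $x\in\mathbb R^{m-k+1}$, put
$$M(x)=U\Sigma'V^\dagger+U'xx^\dagger V'^\dagger\in\mathcal M_\kappa.$$
The difference $M(x)-\kappa Y$ has rank at most $k$ and spectral norm at most one. Thus $\|\mathcal HM(x)-\kappa\mathcal HY\|_2\le3$ by (4).

Over $\mathbb{RP}^{m-k}$ we have $E\cong\mathbb R^{k-1}\oplus\gamma$, so (T) applies to $E^\perp$. Let $z$ be an $m$-th left singular vector of $\mathcal HY$. For some $x$ its projection onto $E(x)^\perp$ vanishes, that is, $z\in E(x)$. Then
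$$\kappa\sigma_k(\mathcal HY)-3\le\sigma_k(\mathcal HM(x))\le\|z^\dagger\mathcal HM(x)\|_2\le\kappa\sigma_m(\mathcal HY)+3.\qquad∎$$

Inequality (5) says that the trailing singular values are nearly equal. We next show that they are small.

**Lemma 3.8.** *Put $\eta=84L^2/\kappa$. If $\operatorname{rank}Y\le k-1$, then $\sigma_k(\mathcal HY)\le\eta\|Y\|_2$.*

*Proof.* Inequality (5) has two consequences for matrices $Y$ of rank at most $k-1$. First, if $\mathcal HY$ has a nonzero left null vector, then $\sigma_k(\mathcal HY)\le\eta_0\|Y\|_2$. Second, if $Y=Y_1+Y_2$, then $\sigma_m\le\sigma_{2k-1}$ and Weyl's inequality give
$$\sigma_k(\mathcal HY)\le\sigma_k(\mathcal HY_1)+\sigma_k(\mathcal HY_2)+\eta_0\|Y\|_2.\tag{6}$$

Assume $\|Y\|_2=1$, and suppose first that $Y$ has rank one. Choose orthonormal vectors $z_1,z_2$ whose span contains $\operatorname{col}Y$. Let $T$ be the space of matrices with columns in this span.

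By (R1) and (R2), there is $Y_i\in T$ with $\|Y_i\|_F\le L$ whose image under the compression is $z_iz_i^\dagger\mathcal HY$. Then $Y=Y_1+Y_2$ and $z_2^\dagger\mathcal HY_1=z_1^\dagger\mathcal HY_2=0$. Each $Y_i$ has rank at most $2\le k-1$. Hence (6) gives
$$\sigma_k(\mathcal HY)\le(2L+1)\eta_0\le3L\eta_0.\tag{7}$$

For general $Y$, take a unit vector $z\in\operatorname{col}Y$. Apply (R2) to the space of matrices $zw^\dagger$. Using (4), we find $w$ with $\|w\|_2\le3L$ and $z^\dagger\mathcal H(Y-zw^\dagger)=0$. The matrix $Y-zw^\dagger$ has rank at most $k-1$ and spectral norm at most $4L$. Applying (6), with (7) for $zw^\dagger$, gives
$$\sigma_k(\mathcal HY)\le(4L+9L^2+1)\eta_0\le14L^2\eta_0=\eta.\qquad∎$$

### 3.3 From preservation of rank to the number of measurements

We need a standard comparison between orthogonal and Gaussian matrices, as in [MP81].

**Lemma 3.9.** *Let $F:\mathbb R^{(k-1)\times(k-1)}\to\mathbb R^{k\times k}$ be linear, with $\|F(Z)\|_F\le L\|Z\|_F$. Then $\|F(O)\|_2\le5L$ for some orthogonal $O$.*

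*Proof.* Put $j=k-1$, and let $\Gamma_j,\Gamma_k$ be standard Gaussian square matrices of sizes $j$ and $k$. The increments of the process $\langle F(\Gamma_j),xy^\dagger\rangle$ have variance at most those of $L\langle\Gamma_k,xy^\dagger\rangle$. The Sudakov–Fernique inequality and the bound $\mathbb E\|\Gamma_k\|_2\le2\sqrt k$ [Ver18, §§7.2–7.3] give $\mathbb E\|F(\Gamma_j)\|_2\le2L\sqrt k$.

In the polar decomposition $\Gamma_j=OS$, the factors are independent and $\mathbb ES=sI$, where $s=\mathbb E\|\Gamma_j\|_*/j$. The nuclear norm is at least the trace of the triangular factor in the QR decomposition. Its diagonal entries have distributions $\chi_j,\dots,\chi_1$, and $\mathbb E\chi_i\ge\sqrt{2i/\pi}$. Therefore
$$s\ge\tfrac23\sqrt{2j/\pi}\ge0.4\sqrt k.$$
Jensen's inequality, conditional on $O$, gives $s\,\mathbb E\|F(O)\|_2\le2L\sqrt k$. ∎

The next lemma bounds a sum of $k-2$ singular values by a quantity independent of $k$. This is why the factors $\kappa^2$ and $k^2$ multiply in the final bound.

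**Lemma 3.10.** *For unit vectors $u,v$, the matrix $G=\mathcal H^\dagger(uv^\dagger)$ satisfies*
$$\sum_{j=2}^{k-1}\sigma_j(G)\le C_0L^5/\kappa.$$

*Proof.* Choose a $k$-dimensional subspace of $\mathbb R^m$ containing $u$ and the first $k-1$ left singular vectors of $G$. Choose one in $\mathbb R^n$ containing $v$ and the corresponding right singular vectors. Identify matrices supported on these subspaces with $k\times k$ matrices.

Let $\mathcal H_0$ and $G_0$ be the compressions of $\mathcal H$ and $G$ to this block. Then $\sigma_j(G_0)=\sigma_j(G)$ for $j\le k-1$. Compression does not increase singular values, so (R1), (4) and Lemma 3.8 hold for $\mathcal H_0$.

Define
$$\tau(X)=\langle G_0,X\rangle=u^\dagger(\mathcal H_0X)v,\qquad q=G_0^\dagger u.$$
By (2), $q^\dagger v>0$, so $q\ne0$. Let $\Pi$ project onto $q^\perp$. Fix $Y$ with $Yq=0$ and $\|Y\|_2\le1$. We will bound $\tau(Y)$.

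*A base point.* The compression to the space $\{X:Xq=0\}$ is $X\mapsto(\mathcal H_0X)\Pi$. Apply Lemma 3.9 to its inverse, restricted to matrices mapping $q^\perp$ into $u^\perp$. This gives $X_0$ with
$$X_0q=0,\qquad\|X_0\|_2\le5L,\qquad(\mathcal H_0X_0)\Pi=O,$$
where $O$ maps $q^\perp$ isometrically onto $u^\perp$.

*A correction to $Y$.* Apply (R2) to $\{uw^\dagger:w\perp q\}$. There is $w\perp q$ with $\|w\|_2\le3L$ such that $Y'=Y-uw^\dagger$ satisfies $u^\dagger(\mathcal H_0Y')\Pi=0$. Moreover,
$$Y'q=0,\qquad\|Y'\|_2\le4L,\qquad\|\mathcal H_0Y'\|_2\le6L.$$
Since $\tau(uw^\dagger)=q^\dagger w=0$, we also have $\tau(Y')=\tau(Y)$.

*A triangular matrix.* Let $X_\pm=X_0\pm Y'/(12L)$. Both matrices annihilate $q$ and have spectral norm at most $6L$. Split the rows along $u^\perp,u$ and the columns along $q^\perp,q/\|q\|_2$. For either sign,
$$\mathcal H_0X_\pm=\begin{pmatrix}J&e\\0&\phi\end{pmatrix},\qquad\sigma_{\min}(J)\ge\tfrac12,\qquad\|e\|_2,\ |\phi|\le18L.$$
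The last row shows that $|\tau(X_\pm)|\le|\phi|$.

If $\phi\neq0$, the inverse of this matrix has norm at most
$$2+\frac{36L+1}{|\phi|}\le\frac{73L}{|\phi|}.$$
Since $X_\pm$ has rank at most $k-1$, Lemma 3.8 yields
$$|\phi|\le73L\,\sigma_k(\mathcal H_0X_\pm)\le438L^2\eta.$$
This bound also holds when $\phi=0$. It follows that
$$|\tau(Y)|=6L\,|\tau(X_+)-\tau(X_-)|\le5256L^3\eta\le C_0L^5/\kappa.$$

Taking the supremum over $Y$ bounds $\|G_0\Pi\|_*$ by the same quantity. Finally, $G_0-G_0\Pi$ has rank at most one, so $\sigma_{j+1}(G_0)\le\sigma_j(G_0\Pi)$. Summing over $j$ completes the proof. ∎

**Proposition 3.11.** *An $L$-regular map that tracks $\mathcal M_\kappa$ has rank at least $D(\kappa,L)$.*

*Proof.* Let $G=\mathcal H^\dagger(uv^\dagger)$ for unit $u,v$. By (R1), $\sigma_1(G)\le1$. Since $\langle G,Y\rangle=u^\dagger(\mathcal HY)v$, inequality (4) gives $\sum_{j\le k+1}\sigma_j(G)\le3$.

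Combining this with Lemma 3.10 and $k-2\ge k/3$, we obtain $\sigma_j(G)\le3/(\bar\kappa k)$ for $j>k+1$. Thus
$$\|G\|_F^2\le3+\frac{9m}{\bar\kappa^2k^2}\le12\max\Big\{1,\frac m{\bar\kappa^2k^2}\Big\}.$$
Summing over the $mn$ standard basis matrices bounds the squared Hilbert–Schmidt norm of $\mathcal H$. In the same basis, (2) gives $\operatorname{tr}\mathcal H\ge mn/L$. Therefore
$$\frac{(mn)^2}{L^2}\le(\operatorname{tr}\mathcal H)^2\le\operatorname{rank}(\mathcal H)\,\|\mathcal H\|_{HS}^2\le12\,mn\operatorname{rank}(\mathcal H)\max\Big\{1,\frac m{\bar\kappa^2k^2}\Big\}.$$
Rearranging proves the claim. ∎

### 3.4 Proofs of the lower bounds

*Proof of Theorem 3.2.* Suppose every run on every $M\in\mathcal M_\kappa$ reaches $M$. By Lemma 3.6, $\mathcal H=\mathcal A^\dagger\mathcal A$ tracks $\mathcal M_\kappa$. Its rank is at most $d$, contradicting Proposition 3.11. This proves the first assertion.

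For the second, we show that for almost every operator, a tie forces failure at a nearby matrix without a tie. Let $\mathcal N$ be either the manifold $\mathcal M_1$ or the manifold of all rank-$k$ matrices. Let $\mathcal A$ range over the open set of operators with $L<\infty$, without normalization.

The map $(\mathcal A,M)\mapsto\mathcal A^\dagger\mathcal A(M)$ is a submersion. To see this, put $b=\mathcal A(M)\neq0$ and vary $\mathcal A$ in the direction $X\mapsto b\langle Z,X\rangle/\|b\|_2^2$. The derivative is
$$Z+\frac{\langle Z,M\rangle}{\|b\|_2^2}\,\mathcal HM.$$
As a linear function of $Z$, this has determinant $2$. By the parametric transversality theorem [GP74, Ch. 2, §3], for almost every $\mathcal A$ the map $M\mapsto\mathcal HM$ on $\mathcal N$ is transverse to any given finite collection of submanifolds. We use two collections.

First take the manifolds of matrices of each rank below $k$. Their codimensions exceed $(m-k)(n-k)$. Since $n\ge m\ge4k$, this exceeds $k(m+n-k)\ge\dim\mathcal N$. Transversality therefore implies $\sigma_k(\mathcal HM)>0$ on $\mathcal N$.

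Next, for $i\le k<j$, take
$$\Sigma_{ij}=\{N:\sigma_{i-1}(N)>\sigma_i(N)=\dots=\sigma_j(N)>\sigma_{j+1}(N)\},$$
with $\sigma_0=\infty$ and $\sigma_{m+1}=0$. Near a point of this set, choose a smooth orthonormal basis $Q(N)$ of the span of left singular vectors $i,\dots,j$. Let $S(N)$ be the traceless part of $Q^\dagger NN^\dagger Q$. Locally, $\Sigma_{ij}=S^{-1}(0)$.

For traceless symmetric $B$, the derivative of $S$ at that point in the direction $QBQ^\dagger N$ is $2\sigma_k(N)^2B$. So $S$ is a submersion there, and $\Sigma_{ij}$ is a submanifold. If $\mathcal HM_0\in\Sigma_{ij}$, transversality says that $M\mapsto S(\mathcal HM)$ is a submersion at $M_0$. In particular, it has a continuous local right inverse.

Fix a traceless diagonal matrix $\Delta$ with strictly decreasing entries indexed by $i,\dots,j$. Let $R_\theta$ rotate coordinates $k$ and $k+1$. For small $\epsilon>0$, the right inverse gives a loop in $\mathcal N$, arbitrarily close to $M_0$, with
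$$S(\mathcal HM(\theta))=\epsilon R_\theta\Delta R_\theta^\dagger,\qquad\theta\in\mathbb R/\pi\mathbb Z.$$
There is no tie on this loop. The span of the first $i-1$ singular vectors extends over a ball around $M_0$, so it is a trivial bundle. In the basis $Q$, singular vectors $i,\dots,k-1$ are constant, and the $k$-th turns through the angle $\pi$. Hence $E$ is not orientable. But $\operatorname{col}M$ is trivial on the ball. By Lemma 3.6, some $M(\theta)$ is not reached.

Now suppose that every member of $\mathcal M_\kappa$ without a tie is reached. The loops just constructed exclude ties on $\mathcal M_1$ and at every matrix of condition number less than $\kappa$. If $\kappa=1$, this contradicts the first assertion. If $\kappa>1$, apply that assertion to some $\kappa'<\kappa$ with $d<D(\kappa',L)$. ∎

*Proof of Theorem 3.3.* Suppose first that $\mathcal A(Z)=0$ for a nonzero $Z$ of rank at most $2k$. Write $Z=Z_1+Z_2$, with both terms of rank at most $k$. Choose $U,V$ with $k$ orthonormal columns whose spans contain $\operatorname{col}Z_1$ and $\operatorname{col}Z_2^\dagger$ respectively. For small $\epsilon>0$, the matrices $UV^\dagger+\epsilon Z_1$ and $UV^\dagger-\epsilon Z_2$ are distinct, have rank $k$, and give the same measurements. A run cannot converge to both.

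Otherwise $L<\infty$, by compactness. Suppose all runs converge to their targets. Then $\mathcal H$ tracks $\mathcal M_\kappa$ for every $\kappa$. Letting $\kappa\to\infty$ in Lemma 3.10 shows that $G(u,v)=\mathcal H^\dagger(uv^\dagger)$ always has rank at most one.

The members of a linear space of matrices of rank at most one share a left factor or share a right factor. For fixed $u\ne0$, the map $\Lambda_u:v\mapsto G(u,v)^\dagger u$ is invertible by (2). So the matrices $G(u,\cdot)$ do not share a right factor, and
$$G(u,v)=p_u(\Lambda_uv)^\dagger$$
for some vector $p_u\ne0$.

By the symmetric argument, for fixed $v\neq0$ the matrices $G(\cdot,v)$ share a right factor. Hence $\Lambda_uv$ and $\Lambda_{u'}v$ are parallel for every $v$, and all the $\Lambda_u$ are multiples of one invertible matrix $\Lambda$. By linearity in $u$, we get $G(u,v)=(Pu)(\Lambda v)^\dagger$ with $P$ invertible. Thus $\mathcal H^\dagger X=PX\Lambda^\dagger$ is invertible, which forces $d\ge mn$. ∎

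*Proof of Theorem 3.5.* If the conclusion fails, $P_M\widehat U(M,W)$ always has rank $k$. On every family in $\mathcal M_\kappa$, the map $P_M\widehat U(M,W)W^\dagger$ is then a well-defined continuous isomorphism from $E$ to $\operatorname{col}M$. So $\mathcal H$ tracks $\mathcal M_\kappa$, contradicting Proposition 3.11. ∎

### 3.5 Proof of the upper bound

*Proof of Proposition 3.4.* Here $\mathcal H=\mathcal A^\dagger\mathcal A$ is not rescaled, and $\delta=\delta_{2k}$. By polarization,
$$|\langle X,\mathcal HY-Y\rangle|\le\delta\|X\|_F\|Y\|_F$$
whenever all linear combinations of $X$ and $Y$ have rank at most $2k$. Put $r(U)=\|(I-P_U)M\|_F$ and $r(V)=\|M(I-P_V)\|_F$.

The matrix $X^0=P_{U^0}\mathcal HM$ is a best rank-$k$ approximation of $\mathcal HM$. Comparing it with $M$ gives
$$\|X^0-M\|_F^2\le2\langle X^0-M,\mathcal HM-M\rangle.$$
Hence $r(U^0)\le\|X^0-M\|_F\le2\delta\|M\|_F\le\sigma_k(M)/4$.

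Suppose $r(U)\le\sigma_k(M)/4$, and let $X=UV^\dagger$ be the least squares update. Put $Z=X-P_UM$ and $R=(I-P_U)M$. The normal equations and $\langle Z,R\rangle=0$ give
$$(1-\delta)\|Z\|_F^2\le\langle Z,\mathcal HZ\rangle=\langle Z,\mathcal HR\rangle\le\delta\|Z\|_F\,r(U).$$
Thus $\|X-M\|_F\le2r(U)<\sigma_k(M)$, and $X$ has rank $k$.

The largest principal angle between $\operatorname{col}U$ and $\operatorname{col}M$ has sine at most $r(U)/\sigma_k(M)\le1/4$. Since $P_UM(I-P_V)=-Z(I-P_V)$,
$$r(V)\le\frac4{\sqrt{15}}\|Z\|_F\le2\delta\,r(U).$$
The update of $U$ is symmetric. By induction, $r(V^t)\le(2\delta)^{2t}\|M\|_F$ and $\|X^t-M\|_F\le2r(V^t)$. ∎

## 4 Conclusion

For $k\ge3$ and $4k\le m\le n$, no design of bounded restricted condition number lets every run of Algorithm 1 recover $\mathcal M_\kappa$ from fewer than order $\min\{mn,\kappa^2k^2n\}$ measurements. The obstruction comes from following one SVD of a linear estimate with continuous updates. Initializations that use repeated SVDs, such as that of [TBS+16], avoid it.

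The result concerns uniform recovery. The bad matrices depend on the operator and may form a set of measure zero, so there is no conflict with guarantees for a fixed matrix. Our proof does not distinguish a run that loses rank from one that keeps full rank and stays away from $M$. We also leave open the case $k=2$, and whether the dependence on $L$ can be removed for finite $\kappa$.
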